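# How Large a Cache Does the Whittle Index Policy Need? Sharp Worst-Case Latency for Wireless Edge Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the wireless edge caching model of Xiong, Wang, Li and Singh, in which $M$ contents with request queues compete for $B$ cache slots. The Whittle index policy is usually justified by a limit in which $B/M$ stays fixed, but an edge cache holds a tiny fraction of its catalog. We ask how small this fraction can be. We prove that the worst-case ratio between the latency of the Whittle index policy and the optimal latency, over all request and delivery rates, is $1+\Theta(M/B^{3/2})$ when $B\ge2$ and $M/B$ exceeds an absolute constant. The policy is therefore uniformly asymptotically optimal exactly when $B\gg M^{2/3}$. The threshold is the same when all delivery rates are equal. The upper bound holds at every system size, needs no global attractor or mixing assumption, and extends to learned indices. We also determine how much extra cache compensates for the loss below the threshold: $(1+o(1))\sqrt{2B\ln(M/B^{3/2})}$ additional slots are necessary and sufficient, provided that $\ln M=o(B)$.

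**Index Terms.** Wireless Edge Caching, Restless Bandits, Whittle Index Policy, Approximation Ratio, Resource Augmentation

## I. Introduction

A cache at the wireless edge can deliver only the contents that it holds, and requests for other contents must wait. Xiong, Wang, Li and Singh [1] formulated the resulting latency minimization problem as a restless multi-armed bandit (RMAB). They derived its Whittle index policy and designed Q-learning algorithms for the indices. Their reason for choosing this policy is its asymptotic optimality when the number of contents $M$ and the cache size $B$ grow in proportion [3], [4].

The real traces in [1] are far from proportional scaling. One has $1.4$ million contents and $4{,}000$ slots, and the other has $0.3$ million contents and $2{,}000$ slots. In this work we ask: *how large must the cache be, relative to the catalog, for the Whittle index policy to be nearly optimal whatever the request and delivery rates are?*

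### A. The Worst-Case Ratio of the Whittle Index Policy

The answer is $B\gg M^{2/3}$. We show that the policy loses a fraction $O(M/B^{3/2})$ of the optimal latency on every instance (Theorem 1), and that this order is attained (Theorem 2). The lower bound compares the policy with the true optimum, so it does not come from slack in the Lagrangian relaxation.

The exponent can be read as follows. A long tail of rarely requested contents may occupy most of the cache. Each has load of order $B/M$, so a single request gives it an index of order $M/B$. The number of such contents with a request fluctuates by $\sqrt B$, and an upward fluctuation displaces everything of lower index. This can create a backlog of order $\sqrt B\cdot M/B$, against an optimal backlog of order $B$.

The main difficulty is to prove that nothing worse can happen when contents evolve on arbitrarily different time scales. We compare the system with a family of systems in which low-index requests are never served. A conservation identity then bounds how often the cache is saturated, and it involves no time scale.

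### B. Extra Cache and Learned Indices

Our bounds allow the Whittle index policy to use $K\ge B$ slots against an optimum with $B$ slots. This identifies the extra cache that it needs, including the leading constant (Corollary 2). The upper bound also allows indices that are correct only up to a factor $\theta$, and then loses only that factor.

## II. Related Work

**Content Caching.** The model and its index policy are from [1]. The expression of birth-and-death Whittle indices through stationary probabilities is due to Larrañaga, Ayesta and Verloop [5]. Index policies for other caching models are derived and evaluated numerically in [6], [7]. We know of no published approximation ratio for the policy of [1].

**Restless Multi-Armed Bandits.** Whittle [2] introduced the index policy; see [8] for a review. It is asymptotically optimal for a fixed set of arm types under a global attractor condition [3], [4]. The convergence is exponentially fast under further conditions that include non-degeneracy [9].

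Other policies avoid the attractor condition [10], [11]. The closest guarantee is that of Zhang, Hong and Wang [10], who obtain a gap of $O(1/\sqrt M)$ per arm for fully heterogeneous arms. They use a different policy and assume a finite state space, uniformly bounded mixing times, and a budget proportional to $M$. For the caching model, Theorem 1 gives a relative gap of this order for the Whittle index policy itself. It also removes the mixing assumption and covers every budget. Guha, Munagala and Shi [12] prove constant-factor guarantees for index policies on a different class of restless bandits.

**Many-Server Queues.** Safety capacity of order $\sqrt B$ goes back at least to Halfin and Whitt [13]. Monotone coupling, comparison with infinite-server queues, and drift arguments are standard queueing tools; see, e.g., [14]. We apply them at every index level of a restless bandit.

## III. System Model and Problem Formulation

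### A. System Model

Requests for content $m$ arrive as a Poisson process of rate $\lambda_m>0$. Let $S_m$ be the number of outstanding requests. Let $A_m=1$ if $m$ is *served*, meaning that it is cached and $S_m\ge1$, and let $A_m=0$ otherwise. Requests depart at rate $\nu_mS_mA_m$, where $\nu_m>0$. This is the model of [1] with its arbitrarily large queue bound $S_{max}$ removed. Put
$$\rho_m=\frac{\lambda_m}{\nu_m},\qquad r=\sum_m\rho_m,\qquad G=\sum_m\sqrt{\rho_m},\qquad M_{\rm eff}=\frac{G^2}{r}\le M .$$

### B. Problem Formulation and Lagrangian Relaxation

The system starts empty. The cost of a nonanticipating policy is
$$\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\sum_mS_{m,t}\,dt,$$
which is proportional to its average latency by Little's law. Let $J_{\rm opt}(B)$ be the infimum of the cost subject to $\sum_mA_{m,t}\le B$ at all times. Let $J_{\rm rel}(B)\le J_{\rm opt}(B)$ be the infimum when this constraint is imposed only on the expected long-run average. Let $J_W(K)$ be the cost of the Whittle index policy with $K$ slots. We study
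$$\Gamma(M,B,K)=\sup\frac{J_W(K)}{J_{\rm opt}(B)},$$
where the supremum is over all instances with at most $M$ contents.

**Notation.** We write $P_x(k)=e^{-x}x^k/k!$ and $\Psi(x,k)=\mathbb E(\mathrm{Poi}(x)-k)^+$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

## IV. Whittle Index Policy

We fix one content and drop its subscript. The proofs for this section are in Appendix A.

### A. Threshold Policies and the Whittle Index

The policy with threshold $R$ serves the content when $S>R$. Its stationary law $\phi_R$ is $\mathrm{Poi}(\rho)$ conditioned to be at least $R$. Let $p_R=\phi_R(R)$ and $a_R=1-p_R$, and let $\mu_R$ be the mean of $\phi_R$. Every steady state of a content is a mixture of these laws, however it interacts with other contents.

**Proposition 1.** *Suppose that $(S,A)\in\mathbb N\times\{0,1\}$ has $A=0$ on $\{S=0\}$ and satisfies*
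$$\rho\,\mathbb P(S=k-1)=k\,\mathbb P(S=k,A=1),\qquad k\ge1. \tag{1}$$
*Then*
$$\mathbb E[AS]=\rho,\qquad \mathbb EA=\mathbb E\frac{\rho}{S+1}. \tag{2}$$
*The numbers $q_R=\mathbb P(S=R,A=0)/p_R$ sum to one, and $S$ has law $\sum_Rq_R\phi_R$. Hence $\mathbb ES=\sum_Rq_R\mu_R$ and $\mathbb EA=\sum_Rq_Ra_R$. Moreover, $\mu_R=\rho+Rp_R$.*

The Whittle index is given by $W(0)=0$ and
$$W(R)=\frac{\mu_R-\mu_{R-1}}{a_{R-1}-a_R},\qquad R\ge1, \tag{3}$$
provided that this expression is nondecreasing in $R$ ([5], [1, Prop. 4]). The next proposition verifies that condition.

**Proposition 2.** *The sequence $a_R$ decreases strictly to zero. For $R\ge1$,*
$$W(R)=R\,\frac{\Psi(\rho,R-1)}{\Psi(\rho,R)},\qquad \frac{R(R+1)}\rho\le W(R)\le 2R+\frac{R(R+1)}{\rho}. \tag{4}$$
*The index is strictly increasing in $R$, and $a_R^2\,W(R+1)\le4\rho$ for $R\ge0$.*

**Remark 1.** Proposition 5 of [1] gives the stationary law at decision epochs. Without truncation, this law is $\frac12(\phi_R(s)+\phi_R(s-1))$. Using it in (3) doubles every index and gives the same policy.

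### B. Exact and Learned Index Policies

**Definition 1.** For $\theta\ge1$, a *$\theta$-accurate table* consists of numbers $\widehat W_m(k)$, $k\ge1$, nondecreasing in $k$, with $W_m(k)\le\widehat W_m(k)\le\theta W_m(k)$.

List the pairs $(m,k)$, $k\ge1$, in nondecreasing order of $\widehat W_m(k)$. Break ties in any fixed way that puts $(m,k)$ before $(m,k+1)$. The *rank* of content $m$ is the position of $(m,S_m)$ in the list, or zero if $S_m=0$. The index policy serves the $K$ nonempty contents of highest rank, or all of them if there are fewer. We denote its cost by $J_{\widehat W}(K)$. The case $\theta=1$ is the Whittle index policy.

## V. Worst-Case Performance Analysis

### A. A Guarantee for Every Instance

**Theorem 1.** *There is an absolute constant $C_1$ such that, for every instance, every $\theta$-accurate table and all integers $1\le B\le K\le2B$,*
$$J_{\widehat W}(K)\le\theta\left(J_{\rm rel}(B)+C_1\frac{G^2\,\Psi(B,K)}{B^2}\right). \tag{5}$$
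*In particular,*
$$J_W(B)\le\left(1+C_1\frac{M_{\rm eff}}{B^{3/2}}\right)J_{\rm rel}(B). \tag{6}$$

The error in (5) is the product of an index level $G^2/B^2$ and the expected overflow $\Psi(B,K)$ of a Poisson demand for slots. The proof is in Appendix B. It gives $C_1=7000$, which we have not optimized.

**Remark 2.** Suppose that learned indices are within a factor $\alpha$ of the truth in either direction. Taking running maxima in $k$ and multiplying by $\alpha$ gives an $\alpha^2$-accurate table. The multiplication does not change the policy. Thus (5) converts a relative error bound on learned indices into a latency guarantee.

### B. Matching Lower Bounds

**Theorem 2.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $2\le B\le K\le2B$, and put*
$$\sigma=\sqrt B+K-B,\qquad \varepsilon=\frac{M\,\Psi(B,K)}{B^2}.$$
*Then $\Gamma(M,B,K)\le1+C_1\varepsilon$. If $\varepsilon\ge C_0\sigma/B$, then also $\Gamma(M,B,K)\ge1+c_0\varepsilon$.*

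From now on, let $x=M/B^{3/2}$.

**Corollary 1.** *If $B\ge2$ and $M\ge eC_0B$, then $\Gamma(M,B,B)-1\asymp x$.*

**Corollary 2.** *Let $B\to\infty$ and $x\to\infty$ with $\ln x=o(B)$. Fix $t>0$ and let $K=B+\lceil t\sqrt{2B\ln x}\rceil$. Then $\limsup\Gamma(M,B,K)\le1$ if $t>1$, and $\Gamma(M,B,K)\to\infty$ if $t<1$.*

The instances in Theorem 2 have two very different delivery rates. The threshold $M^{2/3}$ does not depend on this feature.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, if $B\ge2$ and $M\ge CB$, some instance with at most $M$ contents and with all $\nu_m=1$ satisfies*
$$\frac{J_W(B)}{J_{\rm opt}(B)}\ge1+c\min\{x,\;x^{1/3},\;\sqrt B\}.$$

Hence, as $B\to\infty$, the worst-case ratio tends to one if and only if $B/M^{2/3}\to\infty$. It tends to infinity if and only if $B/M^{2/3}\to0$. Both statements hold with or without equal delivery rates. The proofs are in Appendices C and D.

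## VI. Implications for Synthetic and Real Traces

**Synthetic Traces.** The experiments in [1] use a common delivery rate, Zipf popularity with parameter $\kappa$, and $B=M/10$. Then $M_{\rm eff}\asymp M$ for $\kappa=0.9$, and $M_{\rm eff}\asymp M^{0.8}$ for $\kappa=1.2$. By (6), the relative losses are $O(M^{-0.5})$ and $O(M^{-0.7})$, uniformly in the total request rate.

**Real Traces.** The two traces in [1] have $x\approx5.5$ and $x\approx3.4$, so their dimensions are at the scale of the transition. Our worst-case bounds do not predict the loss on these particular traces.

## VII. Conclusion

We determined, up to absolute constants, the worst-case relative loss of the Whittle index policy for wireless edge caching. The policy is uniformly near-optimal for caches much larger than $M^{2/3}$, and can be arbitrarily far from optimal for much smaller ones. In the latter case, about $\sqrt{2B\ln(M/B^{3/2})}$ extra slots remove the loss. For equal delivery rates we found the threshold, but the exact growth of the ratio beyond it remains open.

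## Appendix A: Proofs of the Propositions in Section IV

### A. Proof of Proposition 1

Summing (1) over $k$ gives the first identity in (2). Dividing by $k$ before summing gives the second. Equation (1) also says that
$$\mathbb P(S=k)=\mathbb P(S=k,A=0)+\frac\rho k\,\mathbb P(S=k-1).$$
By induction,
$$\mathbb P(S=k)=\sum_{R\le k}\mathbb P(S=R,A=0)\frac{\rho^{k-R}R!}{k!}=\sum_Rq_R\phi_R(k).$$
Summing over $k$ gives $\sum_Rq_R=1$. Threshold policies satisfy (1), so (2) gives $\mu_R=\rho+Rp_R$ and $a_R=\mathbb E_{\phi_R}[\rho/(S+1)]$. The formulas for $\mathbb ES$ and $\mathbb EA$ follow. ∎

### B. Proof of Proposition 2

Let $Y\sim\mathrm{Poi}(\rho)$, so that $\rho\,\mathbb Eg(Y+1)=\mathbb E[Yg(Y)]$. Since $\phi_{R-1}=p_{R-1}\delta_{R-1}+a_{R-1}\phi_R$,
$$\mathbb E_{\phi_R}f-\mathbb E_{\phi_{R-1}}f=\beta\,\mathbb E[f(Y)-f(R-1);\,Y\ge R],\qquad \beta=\frac{p_{R-1}}{\mathbb P(Y\ge R)}.$$
Taking $f(y)=y$ and $f(y)=\rho/(y+1)$ gives
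$$\mu_R-\mu_{R-1}=\beta\,\Psi(\rho,R-1),\qquad a_{R-1}-a_R=\frac{\beta\rho}{R}\,\mathbb E\frac{(Y+1-R)^+}{Y+1}=\frac\beta R\,\Psi(\rho,R)>0 .$$
This proves the formula in (4).

Next, $\rho\Psi(\rho,R-1)=\mathbb E[Y(Y-R)^+]$. So $\rho W(R)/R$ is the mean of $Y$ after reweighting by $(Y-R)^+$. This mean is at least $R+1$. It is nondecreasing in $R$, because $(y-R-1)/(y-R)$ increases on the integers $y>R$. This gives the lower bound and strict monotonicity.

The upper bound follows from
$$\Psi(\rho,R-1)=\Psi(\rho,R)+\mathbb P(Y>R)+\mathbb P(Y=R)$$
and $\Psi(\rho,R)\ge\mathbb P(Y>R)\ge\rho\,\mathbb P(Y=R)/(R+1)$.

Finally, let $k=R+1$. By (2), $a_R\le\min\{1,\rho/k\}$. Thus $a_R\to0$ and $a_R^2W(k)\le a_R^2(2k+2k^2/\rho)\le4\rho$. ∎

## Appendix B: Proof of Theorem 1

We need three lemmas. Fix any list of all the pairs $(m,k)$ in which $(m,k)$ precedes $(m,k+1)$. Let $R^j_m$ be the number of pairs of content $m$ among the first $j$ entries. Call $m$ *$j$-eligible* if its rank exceeds $j$, that is, if $S_m>R^j_m$.

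*System $(j,K)$* has state space $\{S:S\ge R^j\}$. It serves the $K$ highest-ranked $j$-eligible contents, or all of them if there are fewer. System $(0,K)$ is the index policy. System $(j,\infty)$ consists of independent threshold policies.

**Lemma 1.** *Every system $(j,K)$ with $K\ge1$ is positive recurrent. Its stationary law has all moments finite and satisfies (1) for each content. If $j\le j'$ and $K\ge K'$, systems $(j,K)$ and $(j',K')$ have a stationary coupling $(X,X')$ with $X\le X'$.*

*Proof.* The chain is irreducible. Let $T=\sum_mS_m$. As $T\to\infty$, the highest rank tends to infinity, and so does the queue length of the content holding it. That content is served. Hence the drift of $e^T$ is at most $-e^T$ outside a finite set, which gives positive recurrence and the moments. Equation (1) is the balance of flow between $S_m=k-1$ and $S_m=k$.

Give both systems the same arrivals and, for each $(m,k)$, the same Poisson clock of rate $\nu_m$. When this clock rings, a system loses a request for $m$ if $m$ is served and has at least $k$ requests.

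Suppose that $X\le X'$, that $X_m=X'_m$, and that $m$ is served in $X'$. Then $m$ is $j$-eligible in $X$, and fewer than $K'\le K$ contents outrank it there. So it is served in $X$ too, and the order is preserved. The joint chain has a stationary law, because $X'$ is positive recurrent and only finitely many states lie below any given state. ∎

Let $L_j=\sum_ma_{m,R^j_m}$ be the mean number of contents served in system $(j,\infty)$. The next lemma is the step that removes all dependence on time scales.

**Lemma 2.** *Let $Z$ be the stationary number of contents served in system $(j,K)$, where $K<\infty$. Then*
$$0\le L_j-\mathbb EZ\le\Psi(L_j,K),\qquad \mathbb P(Z=K)\le\Psi(L_j,K-1).$$

*Proof.* Couple the state $X$ of system $(j,K)$ with the state $Y\le X$ of system $(j,\infty)$. Let $N$ count the $j$-eligible contents in $Y$. It is a sum of independent Bernoulli variables with mean $L_j$. A Bernoulli variable is smaller in convex order than a Poisson variable of the same mean, and this order is preserved by independent sums. Hence $\mathbb E(N-k)^+\le\Psi(L_j,k)$ for every $k$.

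Since $X\ge Y$, we have $Z\ge\min\{N,K\}$. On the other hand, (2) gives
$$\mathbb EZ=\sum_m\mathbb E\frac{\rho_m}{X_m+1}\le\sum_m\mathbb E\frac{\rho_m}{Y_m+1}=\mathbb EN .$$
These two facts prove the first assertion.

On $\{Z<K\}$ we have $Z\ge N$. Therefore $\mathbb E[K-N;Z=K]\le\mathbb E[Z-N]\le0$, and
$$\mathbb P(Z=K)\le\mathbb E[N-K+1;\,Z=K]\le\Psi(L_j,K-1).\qquad∎$$

Now take the list of a $\theta$-accurate table. If its $j$th entry is $(m,k)$, put
$$W_j=W_m(k),\qquad w_j=\widehat W_m(k),\qquad \ell_j=a_{m,k-1}-a_{m,k}=L_{j-1}-L_j\in(0,1).$$
Given laws satisfying (1) for each content, put $Q_j=\sum_{R\ge k}q_{m,R}\in[0,1]$. Proposition 1 and (3) give
$$\sum_m\mathbb EA_m=L_0-\sum_jQ_j\ell_j,\qquad \sum_m\mathbb ES_m=r+\sum_jQ_jW_j\ell_j. \tag{7}$$

**Lemma 3.** *Let $i\ge0$ be the least integer with $L_i\le B+1$. Then $r\le J_{\rm rel}(B)$ and $r+\sum_{j\le i}W_j\ell_j\le\theta J_{\rm rel}(B)$.*

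*Proof.* Take a policy of finite cost $J$ that is feasible for the relaxed problem. Its time-averaged laws of $(S,A)$ are tight, so we can choose a limit point. The numbers of upcrossings and downcrossings of any edge $\{k-1,k\}$ by $S_m$ differ by at most one. The limit therefore satisfies (1). It also has $\sum_m\mathbb EA_m\le B$ and, by Fatou's lemma, $\sum_m\mathbb ES_m\le J$. By (7), $J\ge r$, which also settles the case $i=0$.

If $i>0$, then $L_i>B$. So (7) gives $\sum_jQ_j\ell_j\ge L_0-B\ge\sum_{j\le i}\ell_j$. Since $w_j$ is nondecreasing and $0\le Q_j\le1$,
$$\sum_{j\le i}W_j\ell_j\le\sum_{j\le i}w_j\ell_j\le\sum_jQ_jw_j\ell_j\le\theta(J-r).\qquad∎$$

We can now prove Theorem 1. Write $\Psi=\Psi(B,K)$.

*Step 1: Poisson estimates.* We have $\Psi(B,k-1)\le5\Psi(B,k)$ for all integers $k\le2B$. For $k\ge1$ this is (4) with $\rho=B$. For $k\le0$ it follows from $\Psi(B,k)=B-k$. Writing $\mathrm{Poi}(B+1)$ as $\mathrm{Poi}(B)+\mathrm{Poi}(1)$, we obtain
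$$\Psi(B+1,K)\le\mathbb E\big[5^{\mathrm{Poi}(1)}\big]\Psi=e^4\Psi. \tag{8}$$
For $y\le B$ and $k\ge K$ we have $P_y(k)\le(ey/B)^KP_B(k)$. Hence
$$\Psi(y,K-1)\le5(ey/B)^K\,\Psi. \tag{9}$$

*Step 2: Moderate indices.* Let $X$ be the stationary state of system $(i,K)$, for which $Q_j=1$ when $j\le i$. Lemmas 1 and 3 and (7) give
$$J_{\widehat W}(K)\le\sum_m\mathbb EX_m\le\theta J_{\rm rel}(B)+\sum_{j>i}Q_jW_j\ell_j. \tag{10}$$
By (7), Lemma 2 and (8),
$$\sum_{j>i}Q_j\ell_j=L_i-\mathbb EZ\le e^4\Psi .$$
Set $v=16e^2\theta G^2/B^2$. The terms of the sum in (10) with $w_j\le v$ contribute at most $ve^4\Psi=16e^6\theta G^2\Psi/B^2$.

*Step 3: Large indices.* For content $m$, the remaining terms correspond to the pairs $(m,k)$ with $k>k_m$, for some $k_m\ge R^i_m$. Since $\mu_{m,R}-\mu_{m,k_m}\le Rp_{m,R}$, they sum to
$$\sum_{R>k_m}q_{m,R}(\mu_{m,R}-\mu_{m,k_m})\le\mathbb E[X_m;\,A_m=0,\,X_m>k_m].$$
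Let $H$ be the largest table value of an unserved $i$-eligible content, or zero if there is none. On the event in this expectation, $H>v$, and $X_m\le\sqrt{\rho_mH}$ by (4). All remaining terms together are therefore at most
$$G\,\mathbb E[\sqrt H;\,H>v]. \tag{11}$$

Fix $w\ge v$. Let $j$ be the larger of $i$ and the number of table entries that are at most $w$. Then $W_m(R^j_m+1)>w/\theta$ for every $m$, so Proposition 2 gives $L_j\le2G\sqrt{\theta/w}$.

If $H>w$, then $K$ contents in $X$ have rank above $j$. The dominating system $(j,K)$ then serves $K$ contents. Lemma 2 and (9) yield
$$\mathbb P(H>w)\le\Psi\big(2G\sqrt{\theta/w},K-1\big)\le5\cdot2^{-K}(v/w)^{K/2}\,\Psi .$$
For $K\ge2$, integrating this tail bounds (11) by
$$5\cdot2^{-K}G\sqrt v\,\Psi\Big(1+\frac1{K-1}\Big)\le\frac{20e\,\theta G^2\Psi}{B^2},$$
where we used $2^{-K}\le1/(2B)$.

For $K=B=1$, $H$ is at most the table value of the served content. By (4), (2) and Jensen's inequality,
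$$\mathbb E\sqrt H\le\sqrt\theta\sum_m\mathbb E\Big[A_m\big(\sqrt{2X_m}+X_m\sqrt{2/\rho_m}\big)\Big]\le2\sqrt{2\theta}\,G .$$
Since $\Psi(1,1)=1/e$, the same bound on (11) holds.

This proves (5) with $C_1=16e^6+20e<7000$. Inequality (6) follows from $\Psi(B,B)\le\sqrt B$ and $G^2=M_{\rm eff}\,r\le M_{\rm eff}J_{\rm rel}(B)$. ∎

## Appendix C: Proofs of Theorem 2 and Its Corollaries

We use two standard inequalities. First, if a random variable $\Xi$ has variance $s^2>0$ and $t\ge0$, then $u^+=(u+|u|)/2$ and the Cauchy–Schwarz inequality give
$$\mathbb E(\Xi-\mathbb E\Xi-t)^+\le\frac{s^2}{2(\sqrt{s^2+t^2}+t)}. \tag{12}$$
Second, for independent $Y_m\sim\mathrm{Poi}(\rho_m)$ and square-integrable $f(Y)$, the Poisson Poincaré inequality [15, Ch. 18] states that
$$\operatorname{Var}f(Y)\le\sum_m\rho_m\,\mathbb E\big(f(Y+e_m)-f(Y)\big)^2. \tag{13}$$

The next lemma supplies the competing policy.

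**Lemma 4.** *Suppose that a group of contents has a common delivery rate, that all $\rho_m\le1/4$, and that $\sum_m(1-e^{-\rho_m})\le b-\delta$ with $\delta\ge1/2$. Serving the $b$ longest queues then costs at most $r+7b/\delta+\sqrt{2b}$, where $r$ is the total load of the group.*

*Proof.* Rescale time so that the delivery rate is one. Note that $r\le2b$. List the pairs $(m,k)$ in order of $k$, and let $Y\le X$ be the stationary coupling of systems $(0,\infty)$ and $(0,b)$. The $Y_m$ are independent and Poisson. Put
$$T=\sum_mX_m,\qquad D=\sum_mA_mX_m,\qquad \Xi=\sum_m(Y_m-1)^+,\qquad \xi=\min\{b,\Xi\}.$$
If at most $b$ queues of $X$ are nonempty, then $D=T$. Otherwise $D\ge b+\min\{b,\sum_m(X_m-1)^+\}$. In both cases,
$$D\ge\min\{T,\,b+\xi\}. \tag{14}$$

We have $\mathbb E\Xi=r-\sum_m(1-e^{-\rho_m})\le\frac12\sum_m\rho_m^2\le b/4$. By (13), $\operatorname{Var}\Xi\le\sum_m\rho_m^2\le b/2$. So (12) gives $\mathbb E(\Xi-b)^+\le1/6$, and
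$$\delta':=b+\mathbb E\xi-r\ge\delta-\tfrac16\ge\delta/2 .$$

Define $h(y)=-\int_0^\infty(\mathbb E_y\xi(Y_t)-\mathbb E\xi)\,dt$. The increments of $\xi$ lie in $[0,1]$, and an additional request survives until time $t$ with probability $e^{-t}$. Hence the integral converges, and the increments of $h$ lie in $[-1,0]$. Also, $h(Y)$ has mean zero and drift $\xi-\mathbb E\xi$. Put
$$V=T+h(Y)-b-\mathbb E\xi,\qquad \zeta=\xi-\mathbb E\xi+h(Y).$$
Then $b+\xi-T=\zeta-V$. The variable $\zeta$ has mean zero and increments in $[-1,1]$, so $\mathbb E\zeta^2\le r$ by (13).

By (14), the drift of $V$ is
$$r-D+\xi-\mathbb E\xi\le-\delta'+(\zeta-V)^+ .$$
The jumps of $V$ have size at most one and occur at mean rate at most $3r$. All moments are finite, so $\frac12(V^+)^2$ has mean drift zero. This gives
$$\delta'\,\mathbb EV^+\le\mathbb E[V^+(\zeta-V)^+]+\tfrac32r\le\tfrac14\mathbb E\zeta^2+\tfrac32r\le\tfrac74r .$$
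Finally, $\mathbb ED=r$ by (2). Using (14) again,
$$\mathbb ET-r\le\mathbb E(V-\zeta)^+\le\frac{7r}{4\delta'}+\sqrt r\le\frac{7b}\delta+\sqrt{2b}.\qquad∎$$

**Lemma 5.** *Let $2\le B\le K\le2B$, $\sigma=\sqrt B+K-B$, $d=\lceil B/(4\sigma)\rceil$ and $L=B-3d/2$. Then $\Psi(B,K)\asymp d^2P_B(K)$. For every integer $n\ge4\sigma^2$,*
$$\mathbb P\big(\mathrm{Bin}(n,L/n)\ge K\big)\ge c\,\Psi(B,K)/d .$$

*Proof.* Since $\sqrt B\le\sigma\le2B$, we have $B/(4\sigma)\le d\le2B/\sigma\le2\sigma$. Also $d\le\lceil\sqrt B/4\rceil\le B/2$.

Put $\tau=2B/\sigma\ge1$. For $l\ge\tau$ we have $K-B+l\ge\sigma/2$, as one sees by treating $K-B\ge\sqrt B$ and $K-B<\sqrt B$ separately. Hence
$$\frac{P_B(K+j)}{P_B(K)}=\prod_{l=1}^j\frac B{K+l}\le(1+1/\tau)^{-(j-\tau)^+}\le2^{1-j/\tau}.$$
Multiplying by $j$ and summing gives $\Psi(B,K)\le Cd^2P_B(K)$.

Now let $K\le k\le K+d$, so that $k-B\le3\sigma$, $k-L\le6\sigma$ and $k\le3B$. We make three comparisons.

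1. We have $P_B(k)/P_B(K)\ge(1+3\sigma/B)^{-d}\ge e^{-6}$. This also proves $\Psi(B,K)\ge cd^2P_B(K)$.
2. With $y=3d/(2B)\le\min\{3/4,3/\sigma\}$,
$$\ln\frac{P_L(k)}{P_B(k)}=By+k\ln(1-y)\ge-(k-B)y-2ky^2\ge-63 .$$
3. Stirling's formula gives $P_z(j)\ge cj^{-1/2}e^{-(j-z)^2/z}$ for $j\ge1$, and $P_n(n)\le n^{-1/2}$. Thus
$$\frac{\mathbb P(\mathrm{Bin}(n,L/n)=k)}{P_L(k)}=\frac{P_{n-L}(n-k)}{P_n(n)}\ge c\,e^{-(k-L)^2/(n-L)}\ge c .$$

Summing over $k$ bounds the binomial tail below by $cdP_B(K)\ge c\Psi(B,K)/d$. ∎

### A. Proof of Theorem 2

The upper bound follows from (5) and $G^2\le Mr\le MJ_{\rm rel}(B)$.

For the lower bound, write $\Psi=\Psi(B,K)$ and take $d,L$ from Lemma 5. The hypothesis reads $M\Psi\ge C_0\sigma B$, and (12) gives $\Psi\le B/(2\sigma)$. Using $d\le2B/\sigma$, we obtain
$$M\ge2C_0\sigma^2\ge2C_0B,\qquad \Psi/d\ge C_0B/(2M). \tag{15}$$
We take $C_0$ large. The constants $c,C$ below do not depend on it.

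*The instance.* Let $n=\lceil M/2\rceil$ and $a=L/n\le2B/M$. There are two groups of contents.

- There are $n$ *cold* contents, with delivery rate one and load $\rho_c=-\ln(1-a)\le2a$.
- There are $n_f=\lfloor d/(4a)\rfloor$ *fast* contents, with load $\rho_f=-\ln(1-2a)\le8B/M\le1/4$. Their delivery rate $\nu_f$ is chosen below.

By (15), $n_f\ge dM/(16B)$. Since $L\ge d/2$, we have $n_f\le n/2$, and so $n+n_f\le M$.

*The optimum.* Reserve $B-d$ slots for the cold contents and $d$ for the fast ones. Lemma 4 applies to both groups with $\delta=d/2$. It gives
$$J_{\rm opt}(B)\le r+C\sigma,\qquad r\le2B. \tag{16}$$

*The Whittle index policy.* Consider its stationary law with $K$ slots. Let $F$ be the event that at least $K$ cold contents are nonempty. Comparison with system $(0,\infty)$ and Lemma 5 give $\mathbb P(F)\ge p:=c\Psi/d$. By (15), $\rho_f\le p/4$ once $C_0$ is large.

By (4), $W(1)=\big(1-(1-e^{-\rho})/\rho\big)^{-1}$, which strictly decreases in $\rho$. So on $F$, a fast content $m$ with exactly one request is not served. The set $F\cap\{S_m=0\}$ can therefore be entered only through a cold arrival, and every arrival for $m$ leaves it. Balance of flow gives
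$$\rho_f\nu_f\,\mathbb P(F,S_m=0)\le n\rho_c .$$
Choose $\nu_f$ so large that $\mathbb P(F,S_m=0)\le p/4$. Then $\mathbb ES_m\ge3p/4\ge\rho_f+p/2$. Every cold content has mean queue length at least $\rho_c$, by (2). Hence
$$J_W(K)\ge r+n_fp/2\ge r+cB\varepsilon .$$
Together with (16), this gives
$$\frac{J_W(K)}{J_{\rm opt}(B)}\ge\frac{r+cB\varepsilon}{r+C\sigma}\ge1+c_0\varepsilon,$$
because $B\varepsilon\ge C_0\sigma$ and $r,\sigma\le2B$. ∎

### B. Proofs of Corollaries 1 and 2

We have $\Psi(B,B)=BP_B(B)$, which lies between $\sqrt B/e$ and $\sqrt B$ by Stirling's formula. This gives Corollary 1.

In Corollary 2, $K-B=o(B)$. Stirling's formula gives $P_B(K)=B^{-1/2}x^{-t^2+o(1)}$, and $d^2=Bx^{o(1)}$. Lemma 5 then gives $\varepsilon=x^{1-t^2+o(1)}$. If $t>1$, then $\varepsilon\to0$. If $t<1$, then $\varepsilon\to\infty$ while $\sigma/B\le2$, so the lower bound of Theorem 2 applies. ∎

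## Appendix D: Proof of Theorem 3

All delivery rates are one. For an integer $1\le d\le B/2$, put $L=B-3d/2$ and take the $n$ cold contents of Appendix C. Add $d$ *hot* contents of load $\rho_h\ge1$. Caching the hot contents permanently and applying Lemma 4 to the cold ones gives
$$J_{\rm opt}(B)\le r+14B/d+\sqrt{2B}. \tag{17}$$

Consider the stationary Whittle index policy with $B$ slots, and let $U$ count the nonempty cold contents. By (4), each of them has index at least $2/\rho_c\ge M/(2B)$. For $t\ge1$, a hot content $h$ with $S_h\le t\rho_h$ has index at most $4t^2\rho_h$. Consequently,
$$8t^2\rho_h<M/B\quad\Longrightarrow\quad A_h=0\ \text{ on }\ \{U\ge B,\ S_h\le t\rho_h\}. \tag{18}$$
We make two choices of the parameters.

*Case 1: a ratio of at least $1+c\min\{1,x\}$.* Take $d=\lceil\sqrt B/4\rceil$. Couple $S$ with the state $Y\le S$ of system $(0,\infty)$. Let $F$ be the event that at least $B$ cold contents are nonempty in $Y$. By Lemma 5 with $K=B$, $\mathbb P(F)\ge p$ for an absolute constant $p\in(0,1]$.

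Set $t=16/p^2$ and $\rho_h=M/(16t^2B)$. Then $\rho_h\ge1$ for $M\ge CB$, and (18) applies. If $\mathbb ES_h\le2\rho_h$, then
$$\begin{aligned}\mathbb ES_h-\rho_h=\mathbb E[S_h(1-A_h)]&\ge\mathbb E[Y_h;F]-\mathbb E[Y_h;S_h>t\rho_h]\\&\ge p\rho_h-\sqrt{2\rho_h^2\cdot 2/t}=p\rho_h/2 .\end{aligned}$$
Here we used (2), (18), the independence of $Y_h$ and $F$, and the Cauchy–Schwarz and Markov inequalities. If $\mathbb ES_h>2\rho_h$, the same lower bound is immediate.

Hence $J_W(B)\ge r+pd\rho_h/2$. We also have $d\rho_h\asymp M/\sqrt B=xB$ and $r\le2B+d\rho_h$, and (17) gives $J_{\rm opt}(B)\le r+58\sqrt B$. The claimed ratio follows when $M/B$ exceeds a sufficiently large constant.

*Case 2: a ratio of at least $cy$ when $y=\min\{x^{1/3},\sqrt B\}\ge6$.* Take
$$d=\lceil2B/M^{1/3}\rceil,\qquad \rho_h=B/d,\qquad t=\sqrt B/(2d).$$
Then $d\le3\sqrt B/y\le\sqrt B/2$ and $M\ge8B^3/d^3$, so (18) applies. Since $a\le\rho_c\le a+a^2$, we have $L\le n\rho_c\le L+2B^2/M\le B$. Thus $r\le2B$, and (17) gives $J_{\rm opt}(B)\le18B$.

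It suffices to prove that $J_W(B)\ge B^{3/2}/(20d)$. We may therefore assume that $\mathbb EU\le B^{3/2}/d$.

Let $Z_1\le\min\{U,B\}$ count the served cold contents with exactly one request. The process $U$ rises at rate $\rho_c(n-U)$ and falls at rate $Z_1$. Equating the mean rates gives
$$\mathbb E[B-Z_1]=B-n\rho_c+\rho_c\,\mathbb EU\le\frac{3d}2+\frac{4B^{5/2}}{Md}\le2d .$$
Let $s=\lceil\sqrt B\rceil$ and $\omega(k)=\min\{(B-k)^+,s\}$. Balance of flow across each level of $U$ gives $\mathbb E[\rho_c(n-U)\omega(U)]=\mathbb E[Z_1\omega(U-1)]$. Therefore
$$\mathbb E[Z_1;\,B-s<U\le B]=\mathbb E\big[(\rho_c(n-U)-Z_1)\,\omega(U)\big]\le s\,\mathbb E[B-Z_1]\le2ds .$$
It follows that $\mathbb P(B-s<U\le B)\le2d(s+1)/B$. Markov's inequality applied to $B-Z_1$ gives $\mathbb P(U\le B-s)\le2d/s$. Adding these bounds yields $\mathbb P(U<B)\le8d/\sqrt B$.

By Jensen's inequality, (2) and (18),
$$\frac{\rho_h}{\mathbb ES_h+1}\le\mathbb EA_h\le\mathbb P(U<B)+\frac{\mathbb E[A_hS_h]}{t\rho_h}\le\frac{10d}{\sqrt B}.$$
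Since $\mathbb ES_h\ge\rho_h\ge1$, this gives $\mathbb ES_h\ge\rho_h\sqrt B/(20d)$. Summing over the $d$ hot contents gives $J_W(B)\ge B^{3/2}/(20d)$. The ratio is thus at least $\sqrt B/(360d)\ge y/1080$.

Case 1 proves the theorem for $y\le2160$, and Case 2 proves it for larger $y$. ∎
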